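# When Can a Large Cohort Make Up for a Small Reference? Downstream Inference after Cell Type Deconvolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Cell type proportions estimated by deconvolution share the error of one reference panel. Xie, Gui and Wang showed that downstream regressions can ignore this error when the number $N$ of individuals is small relative to the number $G$ of genes. We ask what any method can achieve when $N$ is large. We assume a softmax model for the mean proportions, a fixed number $K$ of cell types, a fixed number (at least two) of reference individuals, weakly dependent noise, and platform ratios of mean one.

The answer depends on the study design. For an effect common to a fixed number of strata of comparable size, the minimax rate is $N^{-1/2}+\min\{G^{-1/2},\sigma^{-1}N^{-1/2}\}$, where $\sigma$ is an explicit function of the baseline compositions. It is positive exactly when the baselines satisfy the partition condition that Xie, Gui and Wang imposed on genes, which requires at least $K+1$ strata. When $\sigma$ is bounded away from zero, we construct root-$N$ confidence intervals that are asymptotically valid for every relative growth of $N$ and $G$, even with two cases and two controls per stratum.

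For a covariate with $L$ levels, we also test whether the slopes are constant within $d<K$ given classes of cell types. The minimax separation is $N^{-1/2}+(NG^{d-1})^{-1/(2d)}$ if $L>d$, and $N^{-1/2}+G^{-1/2}$ otherwise.

## 1. Introduction

Many studies combine a large, inexpensive dataset with a small external one that is needed to interpret it. Errors in the small dataset affect every unit of the large one, so they do not average out. Cell type deconvolution is an example. Bulk expression of $G$ genes is measured in $N$ target individuals, and a single-cell reference from a few other individuals is used to estimate each target's vector $p_i$ of $K$ cell type proportions. The scientific goal is often a regression
$$
\mathbb E(p_i)=\operatorname{softmax}(b+A^\top f_i)\tag{1}
$$
on covariates $f_i$, such as disease status or dose.

Erdmann-Pham et al. (2021) and Cai et al. (2022) quantify the uncertainty of individual proportions. Xie, Gui and Wang (2022), henceforth XGW, account for noise in the reference and also study the downstream regression. Their Theorem 4 justifies treating the estimates as true proportions when $N=o(G)$, or when $N=o(G^2)$ under the global null $A=0$. In their experiments, coverage under alternatives deteriorates as $N$ grows.

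These results concern one procedure. They leave open whether the reference limits *every* procedure to accuracy $G^{-1/2}$, and whether the global null is the only exception. We answer these questions for two standard designs under model (1), with the noise conditions of Assumption 1.

First, we study an exposure effect that is common to several strata, such as study sites or age bands. For a fixed number of large strata we find the minimax rate at every configuration of baseline compositions bounded away from zero (Theorem 2). With at most $K$ strata, and so in an ordinary two-sample comparison, the $G^{-1/2}$ limit holds for all methods. With $K+1$ strata in general position it disappears. The exact criterion is the condition in Theorem 1 of XGW, with strata in place of genes (Theorem 1).

Second, when the criterion holds with a margin, we give Wald intervals with no restriction on $N/G$ (Theorem 3). They allow the number of strata to be proportional to $N$. They also allow equal or nearly equal effects, although the effects are recovered from eigenvalues.

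Third, for a covariate with finitely many levels, we show that the global null is the first member of a hierarchy (Theorem 4). A null hypothesis that ties the slopes within $d$ classes of cell types can be tested beyond the $G^{-1/2}$ limit exactly when there are more than $d$ levels. The cohort then improves the detection boundary at the rate $N^{-1/(2d)}$.

Several ingredients have precedents. Fold changes are known to be invariant to diagonal measurement bias (McLaren et al., 2019), whereas the distortion here mixes cell types. Misclassified responses can be identified through a nonlinear link (Hausman et al., 1998), or through additional measurements and heterogeneous populations (Hui and Walter, 1980; Hu, 2008). Reading parameters from the eigenvalues of a shift in an unknown basis is the idea of Roy and Kailath (1989). The partition condition also appears in blind calibration (Li et al., 2015). Battaglia et al. (2024) study a related two-step bias for estimated topic shares. Our proof of Theorem 4 uses interpolation and moment comparison, as in mixture estimation (Heinrich and Kahn, 2018; Wu and Yang, 2020). To our knowledge, the joint rates in $(N,G)$ and the intervals below are new.

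## 2. Model Setup and Identification

We use the model of XGW:
$$
\begin{aligned}
\text{Target data:}\quad &y_i=\gamma_i\Lambda Up_i+\mathbf e_i, &&i=1,\dots,N,\\
\text{Reference data:}\quad &Z_j=\gamma_j^{\rm r}U+E_j,&&j=1,\dots,M.
\end{aligned}\tag{2}
$$
Here $U\in\mathbb R^{G\times K}$ contains the mean expression of each cell type. The matrix $\Lambda=\operatorname{diag}(\lambda_g)$ contains the cross-platform scaling ratios, and $\gamma_i,\gamma_j^{\rm r}$ are unknown sequencing depths. Each $p_i$ is a random point of the simplex.

The numbers $K\ge2$ and $M\ge2$ are fixed. Limits are taken as $\min(N,G)\to\infty$, and stochastic orders are uniform over the laws considered. Norms are Euclidean or Frobenius. We write $[x]=x/(\mathbf 1^\top x)$ for normalization, $\circ$ for the entrywise product, and $\operatorname{osc}(x)=\max_kx_k-\min_kx_k$.

Call a random vector of length $G$ *weakly dependent* if it is centered, its variances are at most $C_0$, and the absolute entries of its covariance matrix sum to at most $C_0G$.

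**Assumption 1 (Sampling and noise).**

a. The entries of $U$ lie in $[0,C_0]$, and $U^\top U/G\succeq I/C_0$. All depths are nonrandom and lie in $[1/C_0,C_0]$.

b. The matrices $E_j$ are independent of each other and of all target variables, including $\Lambda$. Their columns, and the vector $(\lambda_g-1)_g$, are weakly dependent.

c. The $p_i$ are independent of $\Lambda$. Given $\Lambda$, the pairs $(p_i,\mathbf e_i)$ are independent and each $\mathbf e_i$ is weakly dependent.

d. $\operatorname{Var}(u^\top p_i)\ge\|u\|^2/C_0$ whenever $\mathbf 1^\top u=0$.

**Remark 1.** Parts a–c are second-moment analogues of the conditions XGW use for inference. The gene network need not be known. The constant $C_0$ is arbitrary, provided it is large enough in terms of $K$ and the design constants to include the Gaussian submodels in our lower bounds.

### 2.1. Identifiability of an effect without a reference

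Our first design is model (1) with stratum indicators and a binary exposure.

**Assumption 2 (Common effect across strata).** There are $n$ strata. In stratum $s$, controls have mean composition $x_s$, with positive entries, and cases have mean composition $[Dx_s]$. Here $D=\operatorname{diag}(q)$ and $q_k=\exp(a_k)$.

The effect $a$ is defined up to a common shift, so we measure error by $\operatorname{osc}(\hat a-a)$. Let $X$ be the $n\times K$ matrix with rows $x_s^\top$. We use the exterior product, for which
$$
\langle u\wedge v,\,u'\wedge v'\rangle=(u^\top u')(v^\top v')-(u^\top v')(v^\top u').
$$
Thus $u\wedge v=0$ exactly when $u$ and $v$ are parallel. Define
$$
\sigma(X)^2=\min_{\operatorname{tr}Q=0,\ \|Q\|=1}\ \frac1n\sum_{s=1}^n\|x_s\wedge Qx_s\|^2 .\tag{3}
$$
This measures how far the baselines are from all being eigenvectors of one nonscalar matrix.

**Theorem 1.** *Under Assumption 2, $\sigma(X)>0$ if and only if*

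*a. $X$ has rank $K$, and*

*b. every partition $\{I_1,\dots,I_t\}$ of the strata with $t\ge2$ satisfies $\sum_m\operatorname{rank}(X_{I_m})>K$.*

*Suppose there is no reference, the depths are unknown positive numbers, and $W=\Lambda U$ is an arbitrary unknown nonrandom matrix of rank $K$. If a and b hold, the means $\mathbb E(y_i)$ determine $a$ up to a permutation and a common shift. If either fails, they do not determine any $a$ with distinct entries in this sense.*

The partition into singletons shows that $n\ge K+1$ is necessary. If $n=K+1$ and every $K$ baselines are linearly independent, both conditions hold.

**Example (two cell types).** For a mixture of tumor and normal cells, the conditions hold exactly when the strata have at least three different baseline tumor fractions. The bulk data then determine the common odds ratio up to inversion, whatever the platform ratios are. A reference is needed only to say which component is the tumor.

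## 3. Model Estimation

### 3.1. Individual-level estimates

Let $\bar Z$ be the average of the $Z_j$, and set
$$
\hat\Omega=\frac1{GM(M-1)}\sum_{j\ne j'}Z_j^\top Z_{j'},\qquad \hat\beta_i=\frac1G\hat\Omega^{-1}\bar Z^\top y_i .
$$
This is the errors-in-variables estimator of XGW with equal gene weights and unnormalized references. We neither truncate nor normalize $\hat\beta_i$, because we need its linearity in $y_i$. Estimators may be defined arbitrarily on the events, of vanishing probability, where their formulas fail.

Let $\mathcal F$ be the $\sigma$-field generated by $\Lambda$ and the reference.

**Lemma 1.** *Under Assumption 1, there are a nonrandom $\kappa\asymp1$ and an $\mathcal F$-measurable matrix $R=I+O_p(G^{-1/2})$ such that*
$$
\hat\beta_i=\kappa\gamma_iRp_i+\xi_i .
$$
*Given $\mathcal F$, the pairs $(p_i,\xi_i)$ are independent, $p_i$ keeps its law, and $\xi_i$ is centered. Moreover, $\max_i\mathbb E(\|\xi_i\|^2\mid\mathcal F)=o_p(1)$.*

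All of the shared error is therefore a single $K\times K$ change of basis.

### 3.2. A minimum distance criterion

Suppose the individuals form a fixed number of groups, each of size at least $N/C_0$, and group $c$ has mean composition $\pi_c$. Let $\hat m_c$ be the group average of the $\hat\beta_i$. For a candidate family $\pi=(\pi_c)$, define
$$
S(\pi)=\min_{\|B-I\|\le1/(2K)}\Big\{\sqrt G\,\|B-I\|+\sqrt N\max_c\big\|[\hat m_c]-[B\pi_c]\big\|\Big\}.
$$
Say that $\pi'$ is *$h$-close* to $\pi$ if some matrix $F$ satisfies
$$
\|F-I\|\le hG^{-1/2},\qquad \max_c\|\pi_c'-[F\pi_c]\|\le hN^{-1/2}.\tag{4}
$$
This relation describes what the data can resolve.

**Lemma 2.** *Under Assumption 1, the following hold for large $N$ and $G$.*

*a. The true family has $S(\pi)=O_p(1)$. If two families satisfy $S(\pi),S(\pi')\le C$, then $\pi'$ is $C'$-close to $\pi$, where $C'$ depends only on $C$ and $K$.*

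*b. Suppose the entries of $\pi$ are bounded away from zero, and $\pi'$ is $h$-close to $\pi$ for a small $h$. Then there are a vector $w=\mathbf 1+O(hG^{-1/2})$ and two laws satisfying Assumption 1, with group means $\pi_c$ and $[w\circ\pi_c']$, under which the observed data differ by $O(h)$ in total variation.*

In model (1), multiplication by $w$ changes only the intercept. Both parts therefore concern the same slopes.

## 4. Statistical inference for stratified comparisons

### 4.1. The minimax rate

Fix $n\ge1$, $c_0>0$ and $c_1\ge1$. Suppose each of the $2n$ groups has at least $N/C_0$ individuals. For a baseline matrix $X$ with entries at least $c_0$, let $\mathcal P(X)$ be the class of laws satisfying Assumptions 1 and 2 with $\|a\|_\infty\le c_1$ and baselines $[Bx_s]$, for some unknown $B$ with $\|B-I\|\le c_0/2$. This class fixes the relative position of the strata without revealing their compositions.

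Let $\tilde a$ be obtained by minimizing $S$ over all baselines in the simplex and all $\|a\|_\infty\le c_1$. It uses neither $X$ nor $\sigma(X)$.

**Theorem 2.** *With the convention $1/0=\infty$, let*
$$
r(X)=\frac1{\sqrt N}+\min\Big\{\frac1{\sqrt G},\ \frac1{\sigma(X)\sqrt N}\Big\}.
$$
*Then $\operatorname{osc}(\tilde a-a)=O_p(r(X))$ uniformly over $\mathcal P(X)$. Conversely, there is $c>0$ such that, for large $N$ and $G$,*
$$
\inf_{\hat a}\sup_{\mathcal P(X)}\mathbb P\{\operatorname{osc}(\hat a-a)\ge c\,r(X)\}\ge\tfrac13 .
$$
*The infimum is over all estimators using the target and reference data. Both bounds are uniform in $X$.*

If $n\le K$, root-$N$ accuracy is thus possible only when $N=O(G)$. If $\sigma(X)>0$ is small, the rate has three phases. It decreases as $N^{-1/2}$ until $N\asymp G$, stays at $G^{-1/2}$ until $N\asymp G/\sigma(X)^2$, and then decreases as $N^{-1/2}$ again.

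### 4.2. Confidence intervals

We now allow many small strata, as in the matched studies of Mantel and Haenszel (1959). Individual baselines then cannot be estimated consistently.

**Assumption 3 (Matched strata).** Each stratum has between $2$ and $C_0$ controls and between $2$ and $C_0$ cases. Also, $\sigma(X)\ge1/C_0$ and $\|a\|_\infty\le c_1$.

The large strata of Section 4.1 can be cut into sets of two cases and two controls, discarding unmatched individuals. This changes $N$ and $\sigma$ only by constant factors.

Shift $a$ so that $\operatorname{tr}D=K$. The matrix $T=RDR^{-1}$ carries the distorted control direction to the distorted case direction in every stratum. Its eigenvalues are exactly the $q_k$, whatever the reference error is. This suggests three steps.

**Step 1: estimate $T$.** For $K\times K$ matrices $T'$ and $H$, let
$$
\ell_s(T',H)=\operatorname{average}\ \big\langle\hat\beta_j\wedge T'\hat\beta_i,\ \hat\beta_{j'}\wedge H\hat\beta_{i'}\big\rangle .
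$$
The average is over ordered pairs of distinct controls $(i,i')$ and distinct cases $(j,j')$ in stratum $s$. This is a symmetric bilinear form. With $\bar\ell=n^{-1}\sum_s\ell_s$, solve the linear system
$$
\operatorname{tr}\hat T=K,\qquad \bar\ell(\hat T,H)=0\quad\text{for all traceless }H.\tag{5}
$$

**Step 2: assign effects to cell types.** Let $(\hat B,\hat\Gamma)$ minimize $\|\hat TB-B\Gamma\|$ over diagonal $\Gamma$ and $\|B-I\|\le G^{-1/4}$. Set
$$
\hat q_k=(\hat B^{-1}\hat T\hat B)_{kk},\qquad \hat a_k=\log\hat q_k .
$$
The constraint on $B$ supplies the labels. It also avoids the irregular behavior of sample eigenvalues near ties.

**Step 3: compute a standard error.** For a contrast $v$, let the traceless matrix $\hat H$ solve $\bar\ell(\hat H,H)=\sum_kv_kH_{kk}/\hat q_k$ for all traceless $H$. Set
$$
\hat\tau^2=\frac1{n^2}\sum_s\ell_s(\hat T,\hat H)^2 .
$$

**Theorem 3.** *Fix $v\ne0$ with $\mathbf 1^\top v=0$. Along every sequence of laws satisfying Assumptions 1–3 with $\min(N,G)\to\infty$,*
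$$
\frac{v^\top(\hat a-a)}{\hat\tau}\overset{d}{\to}\mathcal N(0,1),\qquad\hat\tau=O_p(N^{-1/2}).
$$

The intervals $v^\top\hat a\pm z_{1-\alpha/2}\hat\tau$ therefore have uniform asymptotic coverage. No bound on $N/G$ and no separation between the $a_k$ is required, and gene–gene correlations are never estimated.

## 5. Statistical inference across dose levels

Our second design has a scalar covariate and no strata.

**Assumption 4 (Dose–response model).** The covariate takes fixed distinct values $t_1,\dots,t_L$, with $L\ge2$, each in at least $N/C_0$ individuals. The mean composition at level $t$ is $\pi_t=\operatorname{softmax}(b+ta)$, with $\|a\|_\infty,\|b\|_\infty\le c_1$.

Fix a partition of the cell types into $d<K$ classes. The null hypothesis $H_0$ says that $a$ is constant on each class, so the dose leaves relative abundances within classes unchanged. We measure departures by
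$$
\theta(a)=\max\{|a_k-a_l|:\ k,l\text{ in the same class}\}.
$$

**Theorem 4.** *Under Assumptions 1 and 4, let*
$$
r_d=\begin{cases}N^{-1/2}+(NG^{d-1})^{-1/(2d)},&L>d,\\[2pt] N^{-1/2}+G^{-1/2},&L\le d.\end{cases}
$$
*For each $\alpha\in(0,1)$ there are positive constants $s_\alpha,C_\alpha,c_\alpha$ such that, for large $N$ and $G$:*

*a. The test that rejects when $\min_{\pi\in H_0}S(\pi)>s_\alpha$ has level $\alpha$. Its power is at least $1-\alpha$ whenever $\theta(a)\ge C_\alpha r_d$.*

*b. For every test of $H_0$ against $\theta(a)\ge c_\alpha r_d$, the worst-case type I and type II errors sum to at least $1-\alpha$.*

The following cases illustrate the hierarchy when $N\ge G$ and $K\ge3$.

| Null hypothesis | $d$ | Levels needed to beat $G^{-1/2}$ | Separation rate with enough levels |
|---|---|---|---|
| All slopes are equal | $1$ | $2$ | $N^{-1/2}$ |
| All but one specified slope are equal | $2$ | $3$ | $(NG)^{-1/4}$ |
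| Two specified slopes are equal | $K-1$ | $K$ | $(NG^{K-2})^{-1/(2K-2)}$ |

The slow rates arise when the other classes respond weakly to the dose. A reference error of size $G^{-1/2}$ leaks their responses into the class being tested, and $d-1$ such leaks can imitate a small slope to order $d-1$ in the dose.

## 6. Discussion

Whether a small reference limits a large study depends on the design. In a two-sample comparison it does, for every method. Strata with sufficiently different baselines remove the limit. Additional dose levels remove it for tests of tied slopes, though slowly when there are many classes.

These gains rely on the mean model. Theorem 3 needs a common effect across strata, and Theorem 4 needs log ratios that are linear in the dose. The lower bounds concern a model that specifies only the mean of $p_i$, so further information, such as pure samples, could change them.

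We do not claim that the variance in Theorem 3 is optimal. The critical value in Theorem 4 depends on the constants in the assumptions, and a data-driven calibration remains to be developed. We have not studied finite-sample performance.

---

# Supplementary Materials

## S1. Proofs

Write $\varepsilon=G^{-1/2}$ and $\eta=N^{-1/2}$. The letters $c,C$ denote positive constants that may change between appearances.

We use the standard perturbation expansion for simple eigenvalues (Kato, 1976, Chapter II). Suppose $D=\operatorname{diag}(e^{a_k})$ has fixed distinct entries and $Q$ ranges over a bounded set of real matrices. Then, for small $u$ and uniformly in $Q$,
$$
D(I+uQ)=F^{-1}D'F,\qquad F=I+O(u),\qquad a_k'=a_k+uQ_{kk}+O(u^2),\tag{S1}
$$
where $F$ is real and $D'=\operatorname{diag}(e^{a_k'})$.

### S1.1. Proof of Theorem 1

By (3), $\sigma(X)=0$ exactly when all the $x_s$ are eigenvectors of some nonscalar matrix $Q$. The equivalence with conditions a and b follows the eigenvector argument of XGW.

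Suppose such a $Q$ exists and $X$ has rank $K$. Group the strata by eigenvalue. There are at least two groups, and their spans lie in different eigenspaces, so b fails.

Conversely, if a fails, let $P$ be a projection onto the span of the $x_s$. If a holds and b fails, the spans of the parts of some partition form a direct sum decomposition of $\mathbb R^K$. Let $P$ project onto the first summand along the others. In both cases $P$ has rank $r$ with $0<r<K$, and every $x_s$ is an eigenvector of $P$. Thus $\sigma(X)=0$.

Now suppose $\sigma(X)>0$, and let primed parameters give the same means. The means span the range of $W$, so $W=W'F$ for an invertible $F$. Then $x_s'$ is parallel to $Fx_s$, and $D'x_s'$ is parallel to $FDx_s$. Every $x_s$ is therefore an eigenvector of $D^{-1}F^{-1}D'F$, which must be scalar. Hence $D'$ is similar to a multiple of $D$, as required.

Finally, suppose $\sigma(X)=0$ and the $a_k$ are distinct. Apply (S1) with $Q=P$, and set $x_s'=[Fx_s]$ and $W'=WF^{-1}$. For small $u$, the new baselines are positive. Also, $W'x_s'$ and $W'D'x_s'$ are positive multiples of $Wx_s$ and $WDx_s$. Adjusting the depths reproduces all the means. However,
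$$
\frac{(\operatorname{tr}D')^K}{\det D'}=\frac{\{\operatorname{tr}D+u\operatorname{tr}(DP)\}^K}{(1+u)^r\det D}.
$$
The numerator has degree $0$ or $K$ in $u$, so this ratio is not constant on any interval. The left side is invariant under permutations and shifts of $a'$. Thus $a$ is not determined. ∎

### S1.2. Proof of Lemma 1

If $e$ is weakly dependent and $u$ is independent of $e$ with $\max_g\mathbb Eu_g^2\le C$, then
$$
\mathbb E(u^\top e)^2=\sum_{g,g'}\mathbb E(u_gu_{g'})\operatorname{Cov}(e_g,e_{g'})\le CG .
$$
Put $\Omega=U^\top U/G$. Applying this bound entrywise gives, for $j\ne j'$,
$$
Z_j^\top Z_{j'}/G=\gamma_j^{\rm r}\gamma_{j'}^{\rm r}\Omega+O_p(\varepsilon),\qquad Z_j^\top\Lambda U/G=\gamma_j^{\rm r}\Omega+O_p(\varepsilon).
$$
Let $\kappa$ be the average of the $\gamma_j^{\rm r}$ divided by the average of $\gamma_j^{\rm r}\gamma_{j'}^{\rm r}$ over $j\ne j'$. Then
$$
R=\frac{\hat\Omega^{-1}\bar Z^\top\Lambda U}{\kappa G}=I+O_p(\varepsilon),\qquad\xi_i=\frac{\hat\Omega^{-1}\bar Z^\top\mathbf e_i}{G}
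$$
give the stated decomposition. Independence and centering follow from Assumption 1b–c.

The conditional covariance of each $\mathbf e_i$ has Frobenius norm, and hence operator norm, at most $C_0\sqrt G$. Since $\|\bar Z\|^2=O_p(G)$ and $\|\hat\Omega^{-1}\|=O_p(1)$, we get $\max_i\mathbb E(\|\xi_i\|^2\mid\mathcal F)=O_p(\varepsilon)$. ∎

### S1.3. Proof of Lemma 2

*Part a.* Let $\bar\gamma_c$ be the mean depth in group $c$. Lemma 1 and the conditional Chebyshev inequality give $\hat m_c=\kappa\bar\gamma_cR\pi_c+O_p(\eta)$. Taking $B=R$ shows that $S(\pi)=O_p(1)$.

If $S(\pi),S(\pi')\le C$, the minimizers $B,B'$ are $I+O(\varepsilon)$ and satisfy $[B'\pi_c']=[B\pi_c]+O(\eta)$. Multiplying by $B'^{-1}$ and normalizing gives (4) with $F=B'^{-1}B$.

*Part b.* Take $F$ from (4). Set $w=F^{-\top}\mathbf 1$ and $B=\operatorname{diag}(w)F$. Then $\mathbf 1^\top B=\mathbf 1^\top$ and $B=I+O(h\varepsilon)$. Moreover,
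$$
\pi_c'':=[w\circ\pi_c']=B\pi_c+O(h\eta).
$$

Let the rows of $U_0\in\mathbb R^{G\times K}$ cycle through the rows of $I+\mathbf 1\mathbf 1^\top$. Let the $u_i$ be i.i.d. on the hyperplane $\mathbf 1^\perp$ with density $\varphi^2$, where $\varphi$ is smooth, radially symmetric and supported in a sufficiently small fixed ball. Take $\Lambda=I$, all depths equal to one, and independent standard normal noise in (2). For individual $i$ in group $c$, define the two laws by
$$
(U,p_i)=(U_0B,\ \pi_c+u_i)\qquad\text{and}\qquad(U,p_i)=(U_0,\ \pi_c''+Bu_i).
$$
Both satisfy Assumption 1 and have the required means.

The vectors $Up_i$ under the two laws are $U_0B(\pi_c+u_i)$ and $U_0B(B^{-1}\pi_c''+u_i)$. They differ by a translation of $u_i$ within $\mathbf 1^\perp$ of size $O(h\eta)$. Since $\varphi$ has a square-integrable gradient, the squared Hellinger distance for one $y_i$ is $O(h^2\eta^2)$. For one reference matrix it is at most $\|U_0(B-I)\|^2=O(h^2)$.

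The observations are independent, so the squared Hellinger distance for all the data is $O(Nh^2\eta^2+Mh^2)=O(h^2)$. This bounds the total variation by $O(h)$. ∎

### S1.4. Proof of Theorem 2

Write $\sigma=\sigma(X)$. For $B$ in the definition of $\mathcal P(X)$, the norms of $Bx\wedge QBx$ and $x\wedge B^{-1}QBx$ are comparable. Conjugation preserves trace, and $\mathbf 1^\top Bx_s\asymp1$. Hence all baseline matrices in $\mathcal P(X)$ have comparable values of (3). Their entries are bounded away from zero.

*Upper bound.* Here let $x_s$ denote the true baselines, and put $\tilde D=\operatorname{diag}(\tilde q)$ with $\tilde q_k=e^{\tilde a_k}$. By Lemma 2a, with probability as close to one as desired, the fitted family is $C$-close to the true one. Combining the control and case relations in (4) gives scalars $\rho_s\asymp1$ with
$$
\tilde DFx_s=\rho_sFDx_s+O(\eta),\qquad F=I+O(\varepsilon).\tag{S2}
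$$
Replacing $F$ by $I$ in the first stratum gives $\tilde q_k/q_k=\rho_1+O(\varepsilon+\eta)$ for all $k$.

If $\sigma>0$, put $Q=D^{-1}F^{-1}\tilde DF$ and $\rho=\operatorname{tr}Q/K$. By (S2), $\|x_s\wedge Qx_s\|=O(\eta)$ for every $s$. Definition (3) gives $Q-\rho I=O(\eta/\sigma)$, and so
$$
\tilde DF-\rho FD=O(\eta/\sigma).
$$
The diagonal entries on the left are $(\tilde q_k-\rho q_k)F_{kk}$, with $F_{kk}\ge1/2$. Thus also $\tilde q_k/q_k=\rho+O(\eta/\sigma)$.

The ratios $\tilde q_k/q_k$ lie in $[e^{-2c_1},e^{2c_1}]$, where the logarithm is Lipschitz. Therefore
$$
\operatorname{osc}(\tilde a-a)\le C\min\{\varepsilon+\eta,\ \eta/\sigma\}\le Cr(X).
$$

*Lower bound.* Take $a_k=k/(2K)$. Changing $a_1$ by $h\eta$ gives an $O(h)$-close family with $F=I$. We next construct an $O(h)$-close pair whose effects differ by order $h\min\{\varepsilon,\eta/\sigma\}$.

Let $Q$ attain the minimum in (3). There is $B_0$ with $\|B_0-I\|\le c_0/4$ such that $Q_0=B_0QB_0^{-1}$ satisfies
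$$
\operatorname{osc}(\operatorname{diag}Q_0)\ge c,\tag{S3}
$$
with $c$ independent of $Q$. To see this, note that the maximum of the left side over $B_0$ is continuous in $Q$. It is positive when $Q$ is diagonal, because $Q$ is nonzero and traceless. If instead $Q_{lk}\ne0$ for some $k\ne l$, conjugate by the identity with a small entry $z$ added in position $(k,l)$. This changes $Q_{kk}-Q_{ll}$ by $2zQ_{lk}$, so the maximum is again positive. Compactness of the traceless unit sphere gives (S3).

Set $x_s^0=[B_0x_s]$. Since $n$ is fixed, $Q_0x_s^0=\rho_sx_s^0+O(\sigma)$ for bounded scalars $\rho_s$. Apply (S1) to $Q_0$ with $u=h\min\{\varepsilon,\eta/\sigma\}$. Then $F=I+O(h\varepsilon)$, and
$$
D'Fx_s^0=FD(I+uQ_0)x_s^0=(1+u\rho_s)FDx_s^0+O(h\eta).
$$
Hence the family with baselines $[Fx_s^0]$ and effect $a'$ is $O(h)$-close to the family with baselines $x_s^0$ and effect $a$. By (S1) and (S3), $\operatorname{osc}(a'-a)\ge cu$.

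Apply Lemma 2b to whichever pair has the larger separation, which is at least $ch\,r(X)$. The factor $w$ leaves the effects unchanged. It also keeps the baselines in the class, because $\|\operatorname{diag}(w)FB_0-I\|\le c_0/2$ for large $G$ (take $B_0=I$ for the first pair).

Fix $h$ so that the total variation is at most $1/3$. Then every estimator errs by at least half the separation, with probability at least $1/3$, under one of the two laws. ∎

### S1.5. Proof of Theorem 3

Here $n\asymp N$ and $\operatorname{tr}D=K$. The matrix $T=RDR^{-1}$ is $\mathcal F$-measurable, has trace $K$, and equals $D+o_p(1)$. Define $\ell_s^0$ like $\ell_s$, with $\kappa\gamma_ip_i$ in place of $\hat\beta_i$. The forms $\ell_s^0$ are independent and bounded. Let $\bar\ell^0$ be their average and $J=\mathbb E\bar\ell^0$.

*The estimating equation.* For a control $i$ and a case $j$ in stratum $s$, Lemma 1 shows that $\mathbb E(\hat\beta_j\wedge T\hat\beta_i\mid\mathcal F)$ is proportional to
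$$
RDx_s\wedge TRx_s=0 .
$$
Each term of $\ell_s$ involves four distinct individuals. Hence $\ell_s(T,\cdot)$ is exactly centered given $\mathcal F$. The same holds for $\ell_s^0(D,\cdot)$.

By Lemma 1, $\max_i\mathbb E(\|\hat\beta_i-\kappa\gamma_ip_i\|^2\mid\mathcal F)=o_p(1)$. Replacing the four conditionally independent factors one at a time gives
$$
\max_s\mathbb E(\|\ell_s-\ell_s^0\|^2\mid\mathcal F)=o_p(1).\tag{S4}
$$
The differences $\ell_s(T,\cdot)-\ell_s^0(D,\cdot)$ are therefore conditionally independent and centered, with second moments that are uniformly $o_p(1)$. The conditional Chebyshev and Markov inequalities give
$$
\bar\ell(T,\cdot)=\bar\ell^0(D,\cdot)+o_p(\eta),\qquad\bar\ell=J+o_p(1).\tag{S5}
$$

*Invertibility.* For some weights $w_s\asymp1$,
$$
J(H,H)=\frac1n\sum_sw_s\|Dx_s\wedge Hx_s\|^2\ge c\,\sigma(X)^2\min_\rho\|H-\rho D\|^2,
$$
where we applied (3) to the traceless part of $D^{-1}H$. If $H$ is traceless, taking traces gives $|\rho|\le\|H-\rho D\|$, and so $\|H\|\le C\|H-\rho D\|$. Thus $J$ is uniformly positive definite on traceless matrices.

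Equation (5) now has a unique solution with probability tending to one. Since $\bar\ell(\hat T-T,H)=-\bar\ell(T,H)$ for traceless $H$, (S5) yields
$$
\hat T-T=O_p(\eta),\qquad J(\hat T-T,H)=-\bar\ell^0(D,H)+o_p(\eta)\|H\|.\tag{S6}
$$

*The diagonalization.* With probability tending to one, $(R,D)$ is feasible in Step 2. Its objective value is $\|(\hat T-T)R\|=O_p(\eta)$. Put $F=R^{-1}\hat B=I+o_p(1)$. Then
$$
DF-F\hat\Gamma=R^{-1}(T\hat B-\hat B\hat\Gamma)=O_p(\eta).
$$
The diagonal entries give $\hat\Gamma-D=O_p(\eta)$, and hence $DF-FD=O_p(\eta)$. Now
$$
\hat B^{-1}\hat T\hat B=D+F^{-1}(DF-FD)+\hat B^{-1}(\hat T-T)\hat B .
$$
The matrix $DF-FD$ has zero diagonal, and $F^{-1}=I+o_p(1)$. The middle term therefore has diagonal $o_p(\eta)$. Without any separation of the $q_k$, we obtain
$$
\hat q_k-q_k=(\hat T-T)_{kk}+o_p(\eta).\tag{S7}
$$

Let the traceless matrix $H_v$ solve $J(H_v,H)=\sum_kv_kH_{kk}/q_k$ for all traceless $H$. Since $v$ has entries of both signs, the functional on the right has norm of order one on traceless matrices. Hence $\|H_v\|\asymp1$. Combining (S6) and (S7),
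$$
v^\top(\hat a-a)=-\frac1n\sum_s\zeta_s+o_p(\eta),\qquad\zeta_s=\ell_s^0(D,H_v).\tag{S8}
$$

*The variance.* Fix a case $j$ in stratum $s$. Let $z=Dx_s$, and let $u$ be the component of $H_vx_s$ orthogonal to $z$. Given $p_j$, each term of $\zeta_s$ whose first factor does not involve $j$ has mean zero. Thus, for some $w_s'\asymp1$,
$$
\mathbb E(\zeta_s\mid p_j)=w_s'\langle p_j\wedge z,\ z\wedge H_vx_s\rangle=-w_s'\|z\|^2u^\top p_j .
$$
Since $u$ is orthogonal to a positive vector, $\|u\|_\infty\le\operatorname{osc}(u)$. Its projection onto $\mathbf 1^\perp$ therefore has norm at least $c\|u\|$. Assumption 1d gives
$$
\operatorname{Var}(\zeta_s)\ge c\|u\|^2\ge c\|Dx_s\wedge H_vx_s\|^2 .
$$
Averaging, $n^{-1}\sum_s\operatorname{Var}(\zeta_s)\ge cJ(H_v,H_v)\ge c$.

The $\zeta_s$ are independent, centered and bounded, so the Lindeberg theorem applies to (S8). Finally, $\hat T-D$ and $\hat H-H_v$ are $o_p(1)$. Together with (S4), this gives
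$$
n\hat\tau^2=\frac1n\sum_s\zeta_s^2+o_p(1)=\frac1n\sum_s\operatorname{Var}(\zeta_s)+o_p(1).
$$
Slutsky's theorem completes the proof. ∎

### S1.6. Proof of Theorem 4

We need a bound on how well small exponential terms can imitate a slope.

**Lemma S1.** *Let*
$$
f(t)=e^{\vartheta t}-\nu_0-\sum_{j=1}^{d-1}\nu_je^{z_jt},
$$
*where all parameters are real, $|\vartheta|,|z_j|\le2c_1$, and $|\nu_j|\le C\varepsilon$ for $j\ge1$. If $|f|\le C\eta$ at $d+1$ fixed distinct points and $\varepsilon$ is small enough, then*
$$
|\vartheta|\le C'(\eta+\varepsilon^{1-1/d}\eta^{1/d}).
$$

*Proof.* The function $f$ solves the linear differential equation with characteristic polynomial $z(z-\vartheta)\prod_j(z-z_j)$. All $d+1$ roots are real. By Rolle's theorem, a nonzero solution has at most $d$ real zeros, also when roots coincide.

The map from initial data at zero to values at the $d+1$ points is therefore invertible. It is continuous in the roots, which range over a compact set. Hence $|f^{(m)}(0)|=O(\eta)$ for $0\le m\le d$. For every polynomial $P$ of degree at most $d$, with bounded coefficients and $P(0)=0$, it follows that
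$$
\Big|P(\vartheta)-\sum_{j\ge1}\nu_jP(z_j)\Big|=O(\eta).\tag{S9}
$$

Assume $\theta=|\vartheta|>0$. Set $\Delta=\theta/(A\varepsilon)$ with $A=4^ddC$, so that $\theta\le\Delta/2$ for small $\varepsilon$. Choose
$$
P(z)=z\prod_{|z_j|>\Delta}(z-z_j),\qquad\Pi=\prod_{|z_j|>\Delta}|z_j| .
$$
Then $|P(\vartheta)|\ge2^{1-d}\theta\Pi$. The terms of (S9) with $|z_j|>\Delta$ vanish. The others satisfy $|P(z_j)|\le2^{d-1}\Delta\Pi$, so their total contribution is at most
$$
dC\varepsilon\,2^{d-1}\Delta\Pi\le2^{-d}\theta\Pi .
$$
Thus $\theta\min(1,\Delta)^{d-1}\le\theta\Pi=O(\eta)$. If $\Delta\ge1$, this gives $\theta=O(\eta)$. Otherwise it gives $\theta^d=O(\varepsilon^{d-1}\eta)$. ∎

*Proof of part a.* By Lemma 2a, choose $s_\alpha$ so that the true family satisfies $S(\pi)\le s_\alpha$ with probability at least $1-\alpha$ under every law. This controls the level. It remains to show that if this event occurs and the test accepts, then $\theta(a)\le Cr_d$.

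In that case the true family is $C$-close to a null family $\pi^0$, with intercept $b^0$:
$$
\pi_t=[F\pi_t^0]+O(\eta),\qquad F=I+O(\varepsilon).
$$
Choose distinct $k,l$ in one class with $|a_k-a_l|=\theta(a)$. Let $\mathcal J$ contain one cell type from each class, including $l$.

All the $\pi_t^0$ lie in the $d$-dimensional space $\mathcal V$ of vectors $x$ for which $x_je^{-b_j^0}$ is constant on classes. Such a vector is a bounded linear function of $x_{\mathcal J}$, and $x_k=e^{b_k^0-b_l^0}x_l$. For $x'=Fx$ we have $x'_{\mathcal J}=\{I+O(\varepsilon)\}x_{\mathcal J}$. Consequently, all vectors in $F\mathcal V$ satisfy one relation
$$
x_k'=\sum_{j\in\mathcal J}w_jx_j',\qquad w_l=O(1),\qquad w_j=O(\varepsilon)\ \ (j\ne l).
$$

The true $\pi_t$ satisfies this relation up to $O(\eta)$ at every level. Dividing by $e^{b_k-b_l}\pi_{tl}$ gives
$$
e^{(a_k-a_l)t}=\nu_0+\sum_{j\in\mathcal J\setminus\{l\}}\nu_je^{(a_j-a_l)t}+O(\eta),\qquad\nu_j=O(\varepsilon).
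$$
Comparing two levels shows that $\theta(a)=O(\varepsilon+\eta)$. If $L>d$, Lemma S1 gives the other bound, since $\varepsilon^{1-1/d}\eta^{1/d}=(NG^{d-1})^{-1/(2d)}$.

*Proof of part b.* Number the classes $0,\dots,d-1$, so that class $0$ contains a cell type $k$ and at least one other. Under the null, take $b=0$ and give class $m$ the slope $m\Delta$, where $0\le\Delta\le1/K$. Under the alternative, change only $a_k$, from $0$ to $\theta$.

Suppose there are coefficients $\omega_0=1+O(h\varepsilon)$ and $\omega_m=O(h\varepsilon)$ for $m\ge1$ such that, at every level,
$$
e^{\theta t}=\sum_{m=0}^{d-1}\omega_me^{m\Delta t}+O(h\eta).\tag{S10}
$$
Form $F$ from the identity by replacing row $k$: put $\omega_0$ in column $k$, and put $\omega_m$ in one column of class $m$. This matrix shows that the alternative is $O(h)$-close to the null. We give three choices satisfying (S10).

1. For any $L$, take $\Delta=0$, $\theta=h\eta$ and $\omega=(1,0,\dots,0)$.

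2. If $L\le d$, take $\Delta=1/K$ and $\theta=h\varepsilon$. The $L\times L$ matrix with entries $e^{m\Delta t_i}$, $0\le m<L$, is a fixed invertible Vandermonde matrix. Since $e^{\theta t}-1=O(h\varepsilon)$, we can solve (S10) with no remainder and with coefficients of the required size.

3. If $L>d\ge2$ and $N\ge G$, take $\Delta=(\eta/\varepsilon)^{1/d}/K$ and $\theta=h\varepsilon\Delta$. Interpolate $z\mapsto e^{zt}$ at $0,\Delta,\dots,(d-1)\Delta$, and evaluate at $z=\theta$. The Lagrange weights are fixed polynomials in $\theta/\Delta=h\varepsilon$, and they equal $(1,0,\dots,0)$ at zero. They therefore have the required size. The interpolation remainder is $O(\theta\Delta^{d-1})=O(h\eta)$.

If $L>d$ and either $d=1$ or $N<G$, then $r_d\asymp\eta$ and the first choice suffices. In all cases, one of the choices therefore has $\theta\ge ch\,r_d$.

Lemma 2b changes the alternative's intercept by $O(h\varepsilon)$ and produces two admissible laws at total variation $O(h)$. Fix $h$ so that this is at most $\alpha$. The two error probabilities of any test then sum to at least $1-\alpha$. ∎
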